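# Sharp Performance Guarantees for Partially Adaptive Stochastic Capacity Expansion with Discounted Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partially adaptive model of capacity expansion lets construction decisions react to uncertainty until a critical time $\mu$, and freezes the plan afterwards. Zou, Ahmed and Sun bounded the gap between this model and the multi-stage model, but their upper and lower bounds can be arbitrarily far apart relative to the optimal cost. We give bounds of guaranteed accuracy. Suppose that costs are nonnegative and that discounted construction prices fall in expectation by a factor of at least $1+r>1$ per period, as constant prices do at interest rate $r$. Then the gap equals an explicit weighted sum of gaps of $\nu$-period problems, up to an error of at most $1/(\nu r)$ times the optimal partially adaptive cost. This holds for every horizon, scenario tree and number of technologies, and the constant is best possible. Under the same assumptions we determine the worst-case ratio of the recursive algorithm of Zou, Ahmed and Sun. It is exactly $(1+1/r)(1+1/(\mu r))$ when the number of technologies is unrestricted, and exactly $1/(1-(1+r)^{-\mu})$ for one technology. A second algorithm achieves $1+1/(\mu r)$, which is optimal among rules that see only $\mu$ periods ahead when the number of technologies is unrestricted.

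**Keywords:** generation expansion planning, multi-stage stochastic optimization, rolling horizon, approximation algorithm

## 1 Introduction

In generation expansion planning (GEP), a planner chooses which power plants to build, and when, so as to serve uncertain demand at least expected cost. Plants are indivisible and construction is irreversible. A two-stage model fixes the construction schedule at the outset. A multi-stage model revises it after each observation, and needs integer variables at every node of a scenario tree. Zou et al. (2018) introduced the intermediate *partially adaptive* (PA) model, in which revisions stop at a critical time $\mu$. Let $\mathrm{Gap}(\mu)$ be the difference between its optimal value $v^{\mathrm{PA}}$ and the multi-stage value $v^{\mathrm{MS}}$.

Huang and Ahmed (2009) bounded $\mathrm{Gap}(1)$ by fixing the operating decisions of an LP relaxation and treating each technology separately. The main results of Zou et al. (their Theorems 3 and 4; numbering follows the July 2016 preprint) extend these bounds to every $\mu$. Basciftci et al. (2024) carry the method over to optimized revision times, and Yu and Shen (2024) to risk-averse models. Kayacık et al. (2024) and Wang et al. (2026) study models with several revisions. To our knowledge, none of these works guarantees that its upper and lower bounds are close on every instance. Those of Zou et al. can differ by a multiple of $v^{\mathrm{MS}}$ that is exponential in the horizon (Example 1).

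Zou et al. also proposed re-solving the PA model at every node. They state that this algorithm is exact when prices are stationary, all generators have the same generation cost, and all demand must be served (their Theorem 5). They give no general approximation ratio. Siddig et al. (2021) prove an additive bound for truncated rolling horizons in stationary problems with bounded stage costs, but do not analyze the PA recursion. In online optimization with switching costs, Lin et al. (2012) show that receding horizon control need not improve with the lookahead $w$, whereas averaging over shifted windows is $1+O(1/w)$ competitive. Lin et al. (2020) extend the latter result to nonconvex costs that grow away from their minimizers.

Our contributions are as follows. They assume nonnegative costs and the price condition (D) of Section 2.2, with rate $r>0$.

1. We prove upper and lower bounds on $\mathrm{Gap}(\mu)$ that share one main term, computed from $\nu$-period problems. The errors are at most $v^{\mathrm{MS}}/(\nu r)$ and $v^{\mathrm{PA}}/(\nu r)$, and both constants are optimal. There is no rounding term, and no full-horizon LP is needed (Theorems 1 and 2).

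2. We find the exact worst-case ratio of the recursive algorithm for every $\mu$ and $r$, both for an unrestricted number of technologies and for a single one (Theorems 3 and 4). We also show that the exactness statement quoted above fails when generators have different sizes (Example 2).

3. We give an algorithm with ratio $1+1/(\mu r)$ whose subproblems span only $\mu$ periods. With an unrestricted number of technologies, no rule with this lookahead has a better ratio, even with randomization (Theorem 5).

Averaging over shifted windows is an idea we borrow from Baker (1994) and Lin et al. (2012, 2020), and the upper bound in Theorem 5 is an adaptation of it. Other borrowed ideas are credited where they are used.

Section 2 describes the models, Section 3 treats the gap, Section 4 treats the algorithms, and Section 5 concludes. Proofs are collected in the Supplement.

## 2 Model development

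### 2.1 Multi-stage and partially adaptive models

Let $\mathcal T$ be a scenario tree with $T$ levels and node probabilities $p_n>0$. Write $\mathcal P(n)$ for the path from the root to $n$. With $I$ technologies and sub-periods indexed by $k$, the general multi-stage model of Zou et al. is

$$
\begin{aligned}
[\Pi_{\mathrm{MS}}]\qquad \min\ &\sum_{n\in\mathcal T}p_n\Big(a_n^\top x_n+\sum_k b_{nk}^\top y_{nk}\Big)\\
\text{s.t. }&A_{nk}y_{nk}\le\sum_{m\in\mathcal P(n)}x_m\le u,\qquad B_{nk}y_{nk}=d_{nk},\\
&x_n\in\mathbb Z_+^I,\quad y_{nk}\ge0\qquad\text{for all }n,k .
\end{aligned}\tag{2.1}
$$

Here $x_n$ counts new units, $y_{nk}$ is the dispatch, and all costs are already discounted. Throughout, $a_n,b_{nk}\ge0$, the vector $u$ is integral, and (2.1) is feasible.

Let $\mathcal F_t$ be the information available at level $t$, and let $\mathbb E_t$ be the corresponding conditional expectation. We view the data at level $t$ as $\mathcal F_t$-measurable random variables. For $X\in\mathcal X=\{X\in\mathbb Z^I:0\le X\le u\}$, let $f_t(X)$ be the least operating cost in period $t$ with capacity $X$, or $+\infty$ if there is no feasible dispatch. Then

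$$f_t\ge0,\qquad f_t\text{ is nonincreasing},\qquad f_t(u)<\infty.\tag{2.2}$$

A *plan* is an adapted sequence $0=X_0\le X_1\le\dots\le X_T$ in $\mathcal X$. Put $x_t=X_t-X_{t-1}$ and

$$C(X;s,e)=\mathbb E\sum_{t=s}^{e}\big[a_t^\top(X_t-X_{t-1})+f_t(X_t)\big],\qquad J(X)=C(X;1,T).$$

The value $v^{\mathrm{MS}}$ is the minimum of $J$ over all plans. The PA model $\Pi_{\mathrm{PA}}(\mu)$ also requires $X_t$ to be $\mathcal F_{\min(t,\mu)}$-measurable. Its value is $v^{\mathrm{PA}}$, and $\mathrm{Gap}(\mu)=v^{\mathrm{PA}}-v^{\mathrm{MS}}$. For $t>T$ we set $a_t=0$, $f_t=0$ and $\mathcal F_t=\mathcal F_T$, and keep plans constant.

### 2.2 The price condition

Fix $r>0$ and let $\beta=1/(1+r)$. The price condition is

$$\mathbb E_t[a_{t+1}]\le\beta a_t\quad\text{componentwise, for all }t.\tag{D}$$

It holds for *stationary prices* $a_t=\beta^{t-1}a_1$, and more generally whenever undiscounted prices do not rise in conditional expectation and $r$ is the interest rate. It places no restriction on demand or fuel prices. We write

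$$\theta_\nu=1+\frac1{\nu r},\qquad\text{so that}\qquad(1-\beta)\theta_\nu=1-\beta+\frac\beta\nu .$$

Note also that $1/(1-\beta)=1+1/r$.

Except in Theorem 4, our guarantees use no property of the operating costs beyond (2.2). They therefore also allow integer operating decisions.

## 3 Performance of $\Pi_{\mathrm{PA}}(\mu)$

Earlier bounds decompose the problem by technology. We decompose it by time, which preserves both integrality and substitution between technologies. We first bound the cost of cutting the horizon into windows, and then average over the positions of the cuts.

### 3.1 Decomposition into windows

Let $\star\in\{\mathrm{MS},\mathrm{PA}\}$, and let $X^\star$ be an optimal plan of that model. For an interval of periods $[s,e]$, define the *window value*

$$v^\star[s,e]=\min\{C(Q;s,e):\ 0=Q_{s-1}\le Q_s\le\dots\le Q_e\text{ in }\mathcal X\}.$$

Here $Q_t$ is $\mathcal F_t$-measurable for MS and $\mathcal F_{\min(t,\mu)}$-measurable for PA. Intervals are always intersected with $[1,T]$, and an empty interval has value zero.

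**Proposition 1.** *Partition $[1,T]$ into intervals $[s_j,e_j]$ with $1=s_1<s_2<\cdots$. Then*

$$v^\star\le\sum_jv^\star[s_j,e_j]\le v^\star+\sum_{j\ge2}\mathbb E\big[a_{s_j}^\top X^\star_{s_j-1}\big].$$

*The running componentwise maximum of optimal window solutions is a plan for model $\star$ of cost at most $\sum_jv^\star[s_j,e_j]$.*

For an integer $\nu\ge1$, define

$$Z^\star_\nu=\frac1\nu\sum_{s=2-\nu}^{T}v^\star[s,s+\nu-1].$$

**Proposition 2.** *Under (D), $v^\star\le Z^\star_\nu\le\theta_\nu v^\star$.*

### 3.2 Upper and lower bounds for $\mathrm{Gap}(\mu)$

The two models agree on windows that end by period $\mu$. Hence

$$G_\nu(\mu):=Z_\nu^{\mathrm{PA}}-Z_\nu^{\mathrm{MS}}=\frac1\nu\sum_{s=\mu-\nu+2}^{T}\Big(v^{\mathrm{PA}}[s,s+\nu-1]-v^{\mathrm{MS}}[s,s+\nu-1]\Big).$$

This is the main term in both of our bounds. The error term is

$$R_\nu(X)=\frac1\nu\sum_{s=\max(2,\,\mu-\nu+2)}^{T}\mathbb E[a_s^\top X_{s-1}].$$

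**Theorem 1.** *Let $1\le\mu\le T$ and $\nu\ge1$. For arbitrary nonnegative prices,*

$$G_\nu(\mu)-R_\nu(X^{\mathrm{PA}})\le\mathrm{Gap}(\mu)\le G_\nu(\mu)+R_\nu(X^{\mathrm{MS}}).\tag{3.1}$$

*Under (D), every plan satisfies*

$$R_\nu(X)\le\frac1{\nu r}\sum_{t=1}^T\beta^{(\mu-\nu+1-t)^+}\,\mathbb E[a_t^\top x_t],\tag{3.2}$$

*and consequently*

$$-\frac{v^{\mathrm{PA}}}{\nu r}\le\mathrm{Gap}(\mu)-G_\nu(\mu)\le\frac{v^{\mathrm{MS}}}{\nu r}.\tag{3.3}$$

Operating costs do not enter the error bound (3.2), and investments made well before the critical time enter with exponentially small weight. Proposition 2 also gives the following estimates directly. They do not require a multi-stage solution.

**Corollary 1.** *Assume (D). If $v^{\mathrm{MS}}>0$, then $Z^{\mathrm{PA}}_\nu/Z^{\mathrm{MS}}_\nu$ is within a factor $\theta_\nu$ of $v^{\mathrm{PA}}/v^{\mathrm{MS}}$. Moreover,*

$$v^{\mathrm{PA}}-Z_\nu^{\mathrm{MS}}\le\mathrm{Gap}(\mu)\le v^{\mathrm{PA}}-Z_\nu^{\mathrm{MS}}/\theta_\nu,\tag{3.4}$$

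*and this interval has length at most $v^{\mathrm{MS}}/(\nu r)$.*

**Example 1.** Take one scenario, one technology with $a_t=\beta^{t-1}$, no generation cost, and $\mu<T$. One unit is required in period $T$ and none before. Then $v^{\mathrm{MS}}=\beta^{T-1}$ and $\mathrm{Gap}(\mu)=0$.

The upper bound of Zou et al. reduces to the largest price from period $\mu$ on, minus the smallest price. It equals $((1+r)^{T-\mu}-1)\,v^{\mathrm{MS}}$. Their lower bound is $\beta^{T-1}-1<0$. Both bounds in (3.1) equal zero, for every $\nu$.

### 3.3 Sharpness of the bounds

**Theorem 2.** *Fix $r>0$, integers $\mu,\nu\ge1$, and $\eta\in(0,1)$. The following instances exist, all with stationary prices.*

*(a) Two instances share the same $v^{\mathrm{PA}}$ and, in both models, the same values on all windows of at most $\nu$ periods. Both have $G_\nu(\mu)=0$. The first has $\mathrm{Gap}(\mu)=0$, and the second has $\mathrm{Gap}(\mu)\ge(1-\eta)v^{\mathrm{MS}}/(\nu r)>0$.*

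*(b) A third instance has $\mathrm{Gap}(\mu)-G_\nu(\mu)\le-(1-\eta)v^{\mathrm{PA}}/(\nu r)<0$.*

Thus neither constant in (3.3) can be reduced. By (a), no other formula in $v^{\mathrm{PA}}$ and these window values can improve the length guarantee of (3.4).

## 4 Approximation algorithms for solving $\Pi_{\mathrm{MS}}$

### 4.1 Algorithm description

We first recall the recursion of Zou et al.

**Algorithm 1.** Visit all nodes, parents before children. At a node in period $t$:

1. Solve the PA model on its subtree, starting from the capacity $X_{t-1}$ already built. In this subproblem, the capacity in period $s\ge t$ must be $\mathcal F_{\min(s,t+\mu-1)}$-measurable.
2. Let $X_t$ be the period-$t$ capacity of any optimal solution.

### 4.2 Worst-case ratio of Algorithm 1

**Theorem 3.** *Under (D), every output $X$ of Algorithm 1 satisfies*

$$J(X)\le\Big(1+\frac1r\Big)Z_\mu^{\mathrm{MS}}\le\Big(1+\frac1r\Big)\Big(1+\frac1{\mu r}\Big)v^{\mathrm{MS}}.\tag{4.1}$$

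*For every $r>0$ and $\mu\ge1$, the factor multiplying $v^{\mathrm{MS}}$ is best possible when $I$ and $T$ are unrestricted. This remains true for stationary prices and any tie-breaking rule.*

A single PA solve has no such guarantee, since $v^{\mathrm{PA}}/v^{\mathrm{MS}}$ is unbounded in the instances of Theorem 2(b). Re-solving makes the ratio bounded. However, the ratio tends to $1+1/r$, rather than to one, as $\mu$ grows. This limit is caused by the interaction between technologies, as the next result shows.

**Theorem 4.** *Suppose $I=1$ in (2.1) and (D) holds. Then every output of Algorithm 1 satisfies $J(X)\le v^{\mathrm{MS}}/(1-\beta^\mu)$. The factor is best possible for every $r>0$ and $\mu\ge1$, even for stationary prices.*

**Example 2.** Let $r=0.08$, $\mu=2$ and $T=3$. One small generator (rating 1, price $0.15\beta^{t-1}$) and one large generator (rating 2, price $\beta^{t-1}$) are available. Generation is free and all demand must be met. The tree branches only in period 3. Demand is 1 everywhere, except at one period-3 node of probability $0.01$, where it is 2.

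Every feasible PA plan builds the large generator by period 3. Since $0.15+\beta^2>1$, Algorithm 1 builds it at once and pays 1. Building the small generator first, and the large one only when needed, costs $0.15+0.01\beta^2<0.16$. The instance meets all three hypotheses of Theorem 5 of Zou et al., so that theorem needs a further assumption.

### 4.3 An optimal algorithm with limited lookahead

**Algorithm 2.** For each residue $j$ modulo $\mu$:

1. Solve the multi-stage window problems on $[s,s+\mu-1]$ for all $s\equiv j \pmod\mu$ with $2-\mu\le s\le T$.
2. Form the running componentwise maximum of their solutions.

Return the cheapest of the $\mu$ resulting plans.

A window problem separates over the nodes of its first period. Algorithm 2 therefore solves one problem of at most $\mu$ periods per node, and $\mu-1$ more at the root.

Call an algorithm a *$\mu$-period rule* if its decisions in period $t$ depend only on $T$, $u$, its random bits, and the data of periods up to $t+\mu-1$. Choosing $j$ uniformly at random turns Algorithm 2 into such a rule.

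**Theorem 5.** *Under (D), Algorithm 2 returns a plan of cost at most $(1+1/(\mu r))v^{\mathrm{MS}}$. Its randomized version satisfies the same bound in expectation. When $I$ and $T$ are unrestricted, no $\mu$-period rule guarantees a smaller expected ratio, even on single-scenario instances with stationary prices.*

## 5 Concluding remarks

Under discounting, problems on $\nu$ consecutive periods determine the cost of partial adaptivity to relative accuracy $1/(\nu r)$, and their optimal values cannot determine it more precisely in general. The same problems control the recursive algorithm, whose worst-case ratio is exactly $1+1/r$ times that of the best $\mu$-period rule.

These are worst-case statements, and we report no computations. At $r=0.08$, the factor $1/(\nu r)$ falls below one only when $\nu\ge13$. On a particular instance the bounds of Zou et al. may be tighter than ours, and the two intervals can then be intersected. The lower bounds in Theorems 2(a), 3 and 5 use many technologies. We leave open the exact ratio of Algorithm 1 for a fixed $I\ge2$.

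## Supplement

We write $\vee$ for the componentwise maximum. For any vector $Y$ and any $Q\le Q'$,

$$0\le(Y\vee Q')-(Y\vee Q)\le Q'-Q.\tag{S.1}$$

### Proof of Proposition 1

Let $Q^j$ be optimal on $[s_j,e_j]$. Define $X_t=X_{s_j-1}\vee Q^j_t$ for $t$ in that interval. This plan has the measurability required by model $\star$. By (S.1), its purchases in the interval are at most those of $Q^j$. By (2.2), so are its operating costs. This proves the first inequality and the final assertion.

Conversely, restrict $X^\star$ to $[s_j,e_j]$ and start it from zero capacity. This is feasible for the window problem and adds exactly $\mathbb E[a_{s_j}^\top X^\star_{s_j-1}]$ to the cost. Sum over $j$. $\square$

### Proof of Proposition 2

For each residue modulo $\nu$, the windows in the definition of $Z_\nu^\star$ with $s$ in that class partition $[1,T]$. Each $s\in[2,T]$ is a cut in exactly one of these partitions. Averaging Proposition 1 gives

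$$v^\star\le Z^\star_\nu\le v^\star+\frac1\nu\sum_{s=2}^T\sum_{t<s}\mathbb E[a_s^\top x^\star_t].$$

Since $x_t^\star\ge0$ is $\mathcal F_t$-measurable, (D) gives $\mathbb E[a_s^\top x_t^\star]\le\beta^{s-t}\mathbb E[a_t^\top x_t^\star]$. Finally, $\sum_{k\ge1}\beta^k=1/r$ and $\sum_t\mathbb E[a_t^\top x_t^\star]\le v^\star$. $\square$

### Proof of Theorem 1

Fix $s_0\in[\mu-\nu+2,\mu+1]$. Partition $[1,T]$ into the possibly empty interval $[1,s_0-1]$ and the windows $[s,s+\nu-1]$ for $s=s_0,s_0+\nu,\dots$ up to $T$.

Let $S^\star$ be the sum of the values of these intervals. Let $E^\star$ be the sum of $\mathbb E[a_s^\top X^\star_{s-1}]$ over the listed $s$ with $s\ge2$. Proposition 1 gives $0\le S^\star-v^\star\le E^\star$, so

$$-E^{\mathrm{PA}}\le\mathrm{Gap}(\mu)-(S^{\mathrm{PA}}-S^{\mathrm{MS}})\le E^{\mathrm{MS}}.$$

The interval $[1,s_0-1]$ ends by period $\mu$, so it cancels in $S^{\mathrm{PA}}-S^{\mathrm{MS}}$. Averaging over the $\nu$ values of $s_0$ yields (3.1).

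In $\nu R_\nu(X)$, the purchase $x_t$ is charged in the periods $s\ge\max(t+1,\mu-\nu+2)$. Under (D), these charges total at most

$$\frac{\beta^{\max(1,\,\mu-\nu+2-t)}}{1-\beta}\,\mathbb E[a_t^\top x_t]=\frac{\beta^{(\mu-\nu+1-t)^+}}{r}\,\mathbb E[a_t^\top x_t].$$

This proves (3.2). In particular $R_\nu(X)\le J(X)/(\nu r)$, which gives (3.3). $\square$

### A construction for the lower bounds

An *item* is a technology with $u_i=1$ and price $\beta^tc_i$ in period $t$. We call $c_i>0$ its *weight*. At each node we impose a condition on the set of owned items that is preserved by adding items and is met by the full set.

Such a condition is a conjunction of clauses of the form "some item of $H$ is owned". Each clause is a sub-period of (2.1) with zero cost and constraints $0\le y\le X$, $\sum_{i\in H}y_i=1$.

The same instances can be written in the detailed GEP model of Zou et al. Use unit ratings and unit demand, and charge $0$ for generation from $H$ and $q$ for other generation or unmet demand. For sufficiently large $q$, no optimal solution of the full, window or subtree problems violates a clause.

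A *route of level $\kappa$ over $[s,e]$* has its own items, numbered $s,\dots,e$, with weights

$$c_s=\kappa\beta^{-s},\qquad c_t=\kappa(1-\beta)\beta^{-t}\quad(s<t\le e).$$

Thus $c_s+\dots+c_t=\kappa\beta^{-t}$. The route *serves* a node in period $t\in[s,e]$ if it is open there and its items $s,\dots,t$ are owned. Routes are open throughout $[s,e]$ unless we say otherwise.

**Lemma 1.** *Suppose that no item of a route of level 1 is owned initially, and that the route serves $m\ge1$ periods along a scenario. Then at least $\beta+m(1-\beta)$ is spent on it, and this amount suffices for consecutive periods. If $m\le\nu$, the amount is at least $m(1-\beta)\theta_\nu$.*

*Proof.* The items needed in the first period served cost at least 1. Each later period $t$ served needs the further item $t$, which costs at least $1-\beta$. For consecutive periods, buying each item when it is first needed attains these amounts. The last claim follows from $\beta\ge m\beta/\nu$. $\square$

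### Proof of Theorem 2

*(a)* Let $T>\mu$ be a multiple of $\nu$. In both instances, every node must be served by some route.

The first instance has one scenario. For each $s\in[1,T]$ it has a *short* route of level 1 over $[s,\min(s+\nu-1,T)]$. By Lemma 1, every window of $m\le\nu$ periods has value $\beta+m(1-\beta)$, and

$$v^{\mathrm{MS}}=v^{\mathrm{PA}}=V:=T(1-\beta)\theta_\nu .$$

The value $V$ is attained by the routes starting at $1,\nu+1,2\nu+1,\dots$.

The second instance also has $K$ *long* routes of level 1 over $[\mu+1,T]$. Its tree is a path up to period $\mu$, and then splits into $K$ equally likely paths. Long route $k$ is open only on path $k$. The values of windows of at most $\nu$ periods are unchanged in both models: Lemma 1 applies in each scenario, and a short route attains the bound. So $G_\nu(\mu)=0$ in both instances.

Let $\delta>0$ be the least price of any item in any period up to $T$. It does not depend on $K$, so we may take $K\delta\ge V$. Every PA plan is deterministic. If it buys an item of every long route, it costs at least $V$. Otherwise some path is served by short routes alone, and Lemma 1 again gives cost at least $V$. Hence $v^{\mathrm{PA}}=V$.

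A multi-stage plan can use short routes up to period $\mu$, and the open long route afterwards. Thus $v^{\mathrm{MS}}\le\mu+\beta+(T-\mu)(1-\beta)$. It follows that $\liminf_{T\to\infty}v^{\mathrm{PA}}/v^{\mathrm{MS}}\ge\theta_\nu$, which proves (a).

*(b)* Use one route of level 1 over $[\mu+1,T]$. The tree is a path up to period $\mu$ and then splits into two paths. Service is required exactly at the nodes after period $\mu$ on one of them, which has probability $\varepsilon$.

By Lemma 1, every multi-stage value, for a window or for the whole horizon, is $\varepsilon$ times the corresponding PA value. Also

$$v^{\mathrm{PA}}=\beta+(T-\mu)(1-\beta),\qquad Z^{\mathrm{PA}}_\nu\ge(T-\mu-\nu+1)(1-\beta)\theta_\nu,$$

where the second bound counts only the windows inside $[\mu+1,T]$. Since $\mathrm{Gap}(\mu)-G_\nu(\mu)=(1-\varepsilon)(v^{\mathrm{PA}}-Z_\nu^{\mathrm{PA}})$, it suffices to take $\varepsilon$ small and $T$ large. $\square$

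### Proof of Theorem 3

**Upper bound.** Let $P^t=(P^t_s)_{s\ge t-1}$ be the solution computed in period $t$, so that $P^t_{t-1}=X_{t-1}$ and $P^t_t=X_t$. Its costs are finite by (2.2). For $s\ge t$, define

$$
\begin{aligned}
h(t,s)&=\mathbb E\big[a_s^\top(P^t_s-X_{t-1})+f_s(P^t_s)\big],\\
\ell(t,s)&=h(t,s)-\mathbb E\big[a_{s+1}^\top(P^t_s-X_{t-1})\big],\\
L_k(t)&=\sum_{s=t}^{t+k-1}\ell(t,s),
\end{aligned}
$$

with $L_0(t)=0$ and $L_k(T+1)=0$. The quantity $\ell$ charges new capacity its rental cost, in the sense of Arrow (1968). We have $J(X)=\sum_{t=1}^Th(t,t)$. Condition (D) and $f_s\ge0$ give

$$\ell(t,s)\ge(1-\beta)h(t,s)\ge0.\tag{S.2}$$

Summation by parts gives, for $e\ge t$,

$$C(P^t;t,e)=L_{e-t}(t)+h(t,e)=L_{e-t+1}(t)+\mathbb E\big[a_{e+1}^\top(P^t_e-X_{t-1})\big].\tag{S.3}$$

The next lemma removes the non-adaptive part of the subproblem from the analysis, however expensive that part may be.

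**Lemma 2.** *Let $1\le t\le T$, $1\le k\le\mu$ and $e=t+k-1$. Let $Q_{t-1}\le\dots\le Q_e$ be an adapted sequence in $\mathcal X$ with $Q_{t-1}\le X_{t-1}$. Then $L_k(t)\le C(Q;t,e)$.*

*Proof.* Write $P=P^t$ and $Y=X_{t-1}$. Define

$$P'_s=Y\vee Q_s\quad(t-1\le s\le e),\qquad P'_s=P_s\vee Q_e\quad(s>e).$$

This sequence is nondecreasing and starts at $Y$. Since $e\le t+\mu-1$, it has the measurability required in the period-$t$ subproblem.

By (S.1) and (2.2), its cost up to period $e$ is at most $C(Q;t,e)$. In period $e+1$ it buys at most $P_{e+1}-Y=(P_{e+1}-P_e)+(P_e-Y)$. In later periods it buys no more than $P$ does. After period $e$, its operating costs are at most those of $P$. Optimality of $P$ therefore gives

$$C(P;t,e)+C(P;e+1,T)\le C(Q;t,e)+C(P;e+1,T)+\mathbb E[a_{e+1}^\top(P_e-Y)].$$

Cancel the finite term $C(P;e+1,T)$ and apply (S.3). $\square$

We use Lemma 2 twice. First, take $Q$ to be an optimal window solution. This gives

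$$L_k(t)\le v^{\mathrm{MS}}[t,t+k-1]\qquad(1\le k\le\mu).\tag{S.4}$$

Second, we compare successive subproblems, a standard device for receding horizons (see Grüne and Rantzer 2008). Here we do so separately for each length $k$. For $t<T$ and $1\le k\le\mu-1$, apply the lemma in period $t+1$ with $Q=P^t$. By (S.3),

$$L_k(t+1)\le C(P^t;t+1,t+k)=L_k(t)+h(t,t+k)-h(t,t).$$

This also holds for $k=0$ and for $t=T$, when both sides vanish. Summing over $t$ gives

$$J(X)\le L_k(1)+\sum_{t=1}^Th(t,t+k)\qquad(0\le k\le\mu-1).$$

Multiply by $1-\beta$, sum over $k$, and use (S.2) and then (S.4):

$$
\begin{aligned}
\mu(1-\beta)J(X)&\le\sum_{k=1}^{\mu-1}L_k(1)+\sum_{t=1}^TL_\mu(t)\\
&\le\sum_{k=1}^{\mu-1}v^{\mathrm{MS}}[1,k]+\sum_{t=1}^Tv^{\mathrm{MS}}[t,t+\mu-1]=\mu Z_\mu^{\mathrm{MS}}.
\end{aligned}
$$

Proposition 2 now gives (4.1).

**Lower bound.** Fix $\eta\in(0,1)$, an integer $N\ge1$ and a small $\varepsilon>0$. Put

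$$T=N+\mu,\qquad\kappa=\theta_\mu-\eta,\qquad\kappa_j=\kappa+\eta(\mu+1)^{-j}\quad(0\le j\le N).$$

Thus $\kappa_0=\theta_\mu$. Route 0 has level 1 over $[1,T-1]$. For $1\le j\le N$, route $j$ has level $\kappa_j$ over $[j,j+\mu-1]$.

The tree has a main path $n_1,\dots,n_T$, and the nodes $n_1,\dots,n_{T-1}$ must be served. For $1\le j\le N$, node $n_{j+\mu-1}$ has a second child, an *alarm*, of conditional probability $\varepsilon$. This alarm requires all items of routes $j,\dots,N$. It is followed by a path without requirements. Let $M$ be the total weight of all items. This bounds the spending in any scenario and does not depend on $\varepsilon$.

*Claim.* If $2N\varepsilon M<(1-\beta)\eta(\mu+1)^{-N}$, then at each $n_t$ with $t\le N$ the algorithm buys the first item of route $t$ and nothing else.

We use induction on $t$. On reaching $n_t$, the algorithm owns only the first items of routes $1,\dots,t-1$. Consider any feasible solution of the subproblem at $n_t$. Its conditional expected cost differs from its spending on the main path by at most $N\varepsilon M$.

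The solution cannot distinguish $n_{t+\mu}$ from its sibling alarm. So, on the main path, it owns all items of routes $t,\dots,N$ by period $t+\mu$. Define its *excess* as its spending on the main path, minus $\beta^{t+\mu}$ times the total weight of those items. Such an item, bought in period $\tau$, contributes

$$c_i(\beta^\tau-\beta^{t+\mu})=\sum_{s=\tau}^{t+\mu-1}(1-\beta)\beta^sc_i\tag{S.5}$$

to the excess. Every other item bought contributes its full price.

For each $s\in[t,t+\mu-1]$, choose a route $j(s)$ that serves $n_s$. There are three cases.

- If $j(s)\ge t$, the period-$s$ terms of (S.5) for that route total at least $(1-\beta)\kappa_{j(s)}$.
- If $1\le j(s)<t$, item $s$ of that route was not owned initially, and it costs at least $(1-\beta)\kappa_{j(s)}$.
- If route 0 is chosen in $m\le\mu$ periods, Lemma 1 shows that it costs at least $m(1-\beta)\kappa_0$.

No contribution is counted twice, so the excess is at least $(1-\beta)\sum_s\kappa_{j(s)}$. If the first item of route $t$ is not bought at $n_t$, then $j(t)<t$. In that case the excess is at least

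$$(1-\beta)\big(\kappa_{t-1}+(\mu-1)\kappa\big)=(1-\beta)\mu\kappa_t+(1-\beta)\eta(\mu+1)^{-t}.\tag{S.6}$$

Now consider the following solution. It buys item $s$ of route $t$ at $n_s$ for $t\le s\le t+\mu-1$. It buys the remaining items of routes $t,\dots,N$ at both children of $n_{t+\mu-1}$. At any earlier alarm, it buys all missing items.

This solution has the required measurability and satisfies all later alarms. Each later node $n_s$ with $s<T$ is served by route $\min(s,N)$. Its excess is exactly $(1-\beta)\mu\kappa_t$. By (S.6) and the choice of $\varepsilon$, every optimal solution buys the first item of route $t$ at $n_t$.

That item alone serves $n_t$. Any other purchase at $n_t$ could be delayed by one period at a strict saving, as in Lemma 1 of Zou et al. This proves the claim.

By the claim, the algorithm pays at least $(1-\varepsilon)^NN\kappa$. Using route 0 on the main path, and buying everything at an alarm, gives

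$$v^{\mathrm{MS}}\le\beta+(N+\mu-1)(1-\beta)+N\varepsilon M.$$

Let $\varepsilon\to0$, then $N\to\infty$, then $\eta\to0$. The resulting lower bound on the ratio tends to $\theta_\mu/(1-\beta)=(1+1/r)(1+1/(\mu r))$. $\square$

### Proof of Theorem 4

We treat each unit of capacity as a stopping problem, following the classical approach of Pindyck (1988).

As an LP value function, $f_t$ is convex. For $z=1,\dots,u$, put $g_t(z)=f_t(z-1)-f_t(z)$, with $g_t(z)=\infty$ if $f_t(z-1)=\infty$. Then $g_t$ is nonnegative and nonincreasing, and $f_t(X)=f_t(u)+\sum_{z>X}g_t(z)$.

Describe a plan by its purchase times $\tau_1\le\dots\le\tau_u$, where $T+1$ means never. Its cost is

$$\mathbb E\sum_tf_t(u)+\sum_z\mathbb E\,\gamma_z(1,\tau_z),\qquad\gamma_z(t,\tau)=\sum_{s=t}^{\tau-1}g_s(z)+a_\tau.\tag{S.7}$$

Call a random time $\tau\in[t,T+1]$ *$t$-admissible* if $\{\tau\le s\}\in\mathcal F_{\min(s,t+\mu-1)}$ for all $s$. Let $\Phi_t(z)$ be the minimum of $\mathbb E_t\gamma_z(t,\tau)$ over such times. Clearly $\Phi_t(z)\le a_t$, and we put $\Phi_{T+1}(z)=0$.

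Take any admissible times for the units not yet owned. Sorting them preserves admissibility, and it does not raise the total cost because $g_s$ is nonincreasing. Hence, in every optimal solution of the period-$t$ subproblem, each unit $z$ not yet owned attains $\Phi_t(z)$.

Fix $z$ and drop it from the notation. Let $\sigma$ and $\tau$ be its purchase times under Algorithm 1 and under $X^{\mathrm{MS}}$. We first show that

$$\mathbb E_t\gamma(t,\sigma)\le\Phi_t\le a_t\quad\text{on }\{\sigma\ge t\}.\tag{S.8}$$

This is the usual open-loop feedback argument (Bertsekas 2005, Section 6.2), by backward induction from $T+1$. On $\{\sigma=t\}$ we have $\Phi_t=a_t=\gamma(t,\sigma)$. On $\{\sigma>t\}$, the time chosen in the period-$t$ subproblem is also $(t+1)$-admissible. Hence $\Phi_t\ge g_t+\mathbb E_t\Phi_{t+1}\ge\mathbb E_t\gamma(t,\sigma)$.

Next, on $\{\sigma=t<\tau\}$ the time $\min(\tau,t+\mu)$ is $t$-admissible. Therefore

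$$a_t=\Phi_t\le\mathbb E_t[\gamma(t,\tau)+a_{t+\mu}]\le\mathbb E_t\gamma(t,\tau)+\beta^\mu a_t.\tag{S.9}$$

Let $\pi=\min(\sigma,\tau)$ and condition on the information at time $\pi$. By (S.8),

$$\mathbb E\gamma(1,\sigma)\le\mathbb E\Big[\sum_{s<\pi}g_s+a_\pi\Big].$$

By (S.9) when $\sigma<\tau$, and trivially otherwise,

$$\mathbb E\gamma(1,\tau)\ge\mathbb E\Big[\sum_{s<\pi}g_s+(1-\beta^\mu)a_\pi\Big].$$

So $(1-\beta^\mu)\mathbb E\gamma(1,\sigma)\le\mathbb E\gamma(1,\tau)$. Summing over units in (S.7) proves the bound.

For sharpness, let $T=\mu+1$, $u=1$ and $a_t=\beta^{t-1}$, with branching only in period $T$. Lacking the unit in period 1 costs a penalty of $1-\beta^\mu+\varepsilon$. In period $T$ the unit is required with probability $\varepsilon$. There is no other demand.

A feasible PA plan that does not buy in period 1 costs at least $1+\varepsilon$. So Algorithm 1 buys at once and pays 1, whereas $v^{\mathrm{MS}}\le1-\beta^\mu+2\varepsilon$. Let $\varepsilon\to0$. $\square$

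### Proof of Theorem 5

By Propositions 1 and 2, the $\mu$ plans have average cost at most $Z_\mu^{\mathrm{MS}}\le\theta_\mu v^{\mathrm{MS}}$. This proves both upper bounds.

For the lower bound we draw a single-scenario instance at random, as in Yao (1977). Take $K^T$ routes of level 1 over $[1,T]$, and let $O_0$ be the set of all of them. For $1\le t\le T$, let $O_t$ be a uniformly random subset of $O_{t-1}$ of size $K^{T-t}$. Put $O_t=\emptyset$ for $t>T$.

The routes open in period $t$ are those in $O_t$, and every period must be served. The route in $O_T$ is open throughout, so $v^{\mathrm{MS}}\le\beta+T(1-\beta)$.

Fix the random bits of a $\mu$-period rule. Say that a route is *started* in the first period in which one of its items is bought. Order the started routes by that period, breaking ties by index. Let $\delta$ be the least item price in periods up to $T$, and let $D=\lceil T/\delta\rceil$. Neither depends on $K$.

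Whether a given route is the $d$-th one started, and is started in period $t$, depends only on $O_1,\dots,O_{t+\mu-1}$. Given these sets, the route lies in $O_{t+\mu}$ with probability at most $1/K$. So, with probability at least $1-D/K$, each of the first $D$ started routes serves at most $\mu$ periods.

On this event there are two cases. If at least $D$ routes are started, the cost is at least $D\delta\ge T\ge T(1-\beta)\theta_\mu$. Otherwise every route serves at most $\mu$ periods, and Lemma 1 gives cost at least $T(1-\beta)\theta_\mu$.

Averaging over the random bits, some instance has expected ratio at least

$$\Big(1-\frac DK\Big)\frac{T(1-\beta)\theta_\mu}{\beta+T(1-\beta)}.$$

Letting $K\to\infty$ and then $T\to\infty$ gives $\theta_\mu$. $\square$
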